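# A Short Proof of Exact Core Existence for Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers is proportionally fair for a probability distribution if no new location is strictly preferred by more than a $1/k$ share of the mass. Mandal, Shah, and Yu proved that such centers exist for all sufficiently large $k$ in two cases: the distribution has a density in dimension at most five, or more than $3911/4911$ of its mass is atomic. Their proof treats dimensions one, two, and three separately, and settles dimensions four and five by checking more than 18,000 boxes on a computer. We prove the full theorem by hand, with one argument for all five dimensions. The idea is to round each coordinate of a proposed location to one of two values, at a cost of five percent per coordinate. Only five explicit fractions then remain to be compared.

## 1 Introduction

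Imagine that a region must place $k$ clinics, and that its population is described by a density map. If more than a $1/k$ share of the inhabitants can name one site that all of them would find closer than their nearest clinics, they have a good case against the plan. A plan that admits no such objection is said to be in the *exact core*. This notion of proportional fairness is due to Chen et al. (2019), and it cannot always be satisfied.

Mandal et al. (2026) studied what happens when the distribution is fixed and $k$ grows. They found a distribution whose core is empty for infinitely many $k$. Their main existence theorem (their Theorem 6) excludes this behavior for every density in dimension at most five, and for every sufficiently atomic distribution.

The hard part of that theorem is geometric. One must show that a point added to the integer lattice has a Voronoi cell whose volume is bounded by a constant below one. In dimensions four and five, their proof covers the possible positions of the new point by 3060 and 15331 boxes, respectively, and verifies an inequality for each box by computer. This leads to the question we address.

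*Is there a short reason, which a reader can check by hand, why the exact core exists in all of these dimensions?*

### 1.1 Our Results

We give such a reason, and use it to prove both cases of the theorem under the original hypotheses (Theorem 2). The proof has two ingredients.

- In Section 3, we state that $4.911M/t$ centers can hold every deviation from a measure of mass $M$ to at most $t$ (Theorem 1). This bound is known. We prove it directly for measures, in place of citing a finite committee theorem and passing to a limit.
- In Section 4, we show that a point added to $\mathbb Z^D$ captures volume at most $0.99$ whenever $D\leqslant5$ (Lemma 1). This is the main simplification. A single comparison of piecewise quadratic functions (Lemma 2) replaces the three low-dimensional arguments and both computer checks.

Beyond standard measure theory, the only result we use without proof is the minimax inequality of Fan (1972).

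### 1.2 Related Work

**Proportional fairness for distributions.** The proof of Mandal et al. (2026) is the only earlier one we know, and we keep several of its ideas. Grids adapted to the density come from their Lemma 8, and the reduction in the atomic case is also theirs. Their Lemmas 11 and 13 introduce the coordinate profiles $\phi_a$, bound them using three neighboring integers, and integrate first in the coordinate with the highest profile. What is new here is the comparison of every profile with a mixture of two fixed ones, and the resulting reduction to five numbers.

**Committee selection.** Jiang et al. (2020) construct approximately stable committees by sampling from a lottery and recursing on the poorly served voters. The lottery that yields the constant $4.910\ldots$ is due to Song et al. (2026); see the exposition by Charikar et al. (2026). Our proof of Theorem 1 is that argument, with Fan's inequality supplying the lottery on a continuum of candidates. We handle integer rounding as in the induction of Colinot & Newman (2026, Theorem 12).

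**Voronoi games.** The mass won by newly placed points is also the subject of one-round Voronoi games. Cheong et al. (2004) study two players with equally many points in a square, and de Berg & van Wordragen (2026) study $k$ points against one for finite planar populations. We do not use their results.

## 2 Preliminaries

We work in $\mathbb R^D$ with the Euclidean norm $|\cdot|$, and centers may be placed anywhere. We write $\operatorname{vol}$ for Lebesgue measure, $\|\nu\|$ for the total mass of a finite Borel measure $\nu$, and $s_+=\max\{s,0\}$. The distance from $x$ to a set $C$ is $d(x,C)$, with $d(x,\varnothing)=\infty$.

**Definition 1** (Exact core). Against a set of centers $C$, a challenger $y\in\mathbb R^D$ *captures* the region
$$R(C,y)=\{x\in\mathbb R^D:|x-y|<d(x,C)\}.$$
A *$k$-clustering in the exact core* of a probability measure $\mu$ is a nonempty set $C$ with $|C|\leqslant k$ and $\mu(R(C,y))\leqslant1/k$ for all $y$.

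Enlarging $C$ shrinks every captured region. We may therefore choose centers separately for two parts of a measure, take their union, and add the two guarantees.

**Example 1** (The center of a lattice cube). Let $C=\mathbb Z^D$ and $y=(1/2,\ldots,1/2)$. Comparing $y$ with the corners of the unit cube shows that every captured point satisfies $\sum_i|x_i-1/2|<D/4$. The captured volume is thus at most $(D/2)^D/D!$, which is about $0.814$ when $D=5$. Our proof spends the gap between this number and one on rounding.

## 3 A Constant-Factor Guarantee for All Measures

In both cases of the main theorem, an explicit construction serves most of the mass. The following bound serves the rest.

**Theorem 1.** *For every finite Borel measure $\nu$ on $\mathbb R^D$ and every $t>0$, there is a set $C$, possibly empty, with $|C|\leqslant4.911\,\|\nu\|/t$ and $\nu(R(C,y))\leqslant t$ for all $y$.*

The centers are chosen in rounds. Each round samples from a lottery against which no challenger does well, and passes a small set of unserved points to the next round. The complete proof is in Appendix A.

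## 4 Exact Core Existence for Sufficiently Many Centers

**Theorem 2** (Mandal et al., 2026, Theorem 6). *Suppose that a Borel probability measure $\mu$ on $\mathbb R^D$ satisfies one of the following conditions:*

- *$D\leqslant5$ and $\mu$ has a density with respect to Lebesgue measure;*
- *$\mu(S)>3911/4911$ for some countable set $S$.*

*Then $\mu$ has a $k$-clustering in the exact core for every sufficiently large $k$.*

The restriction on the dimension enters only through the next lemma.

**Lemma 1** (The integer lattice). *If $D\leqslant5$, then $\operatorname{vol}R(\mathbb Z^D,y)\leqslant0.99$ for every $y\in\mathbb R^D$.*

Here is the idea. Squared distance to $\mathbb Z^D$ is a sum over coordinates, so we can integrate out one coordinate at a time. Each integration has a simple bound when the challenger's coordinate is $0$ or $1/2$. Any other value is dominated by a mixture of these two bounds, with total weight $21/20$. The first integration needs no rounding, so the loss in dimension five is $(21/20)^4$, which fits in the gap from Example 1.

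### 4.1 Rounding One Coordinate

For $a\in(0,1/2]$, define the profile $\phi_a(t)=d(t,\mathbb Z)^2-(t-a)^2$. We need only two facts about it.

**Definition 2** (Type). Let $a\in(0,1/2]$ and $u=a(1-a)$. A measurable function $\phi:\mathbb R\to\mathbb R$ has *type $a$* if its width $w(s)=\operatorname{vol}\{t:s+\phi(t)>0\}$ satisfies
$$w(s)\leqslant\frac{(s+u)_+}{2u}\quad\text{for all }s,\qquad w(s)\leqslant1+\frac{s}{1-a^2}\quad\text{for }s\geqslant0.\tag{1}$$

The profile $\phi_a$ has type $a$. Indeed, $\phi_a(t)\leqslant(j-a)(j+a-2t)$ for every integer $j$. Taking $j=1,0,-1$ shows that $s+\phi_a(t)>0$ forces
$$t<\frac{a+1}2+\frac{s}{2(1-a)},\qquad t>\frac a2-\frac s{2a},\qquad t>\frac{a-1}2-\frac{s}{2(1+a)}.$$
Subtracting each lower bound from the upper bound gives (1).

**Lemma 2** (Rounding). *If $\phi$ has type $a$ and $u=a(1-a)$, then for every real $s$,*
$$\int_{\mathbb R}(s+\phi(t))_+\,dt\;\leqslant\;4u\left(s+\tfrac14\right)_+^2+\left(\tfrac{21}{20}-4u\right)\left(s_++\tfrac12s_+^2\right).\tag{2}$$

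*Proof.* The left side equals $\int_{-\infty}^s w$. Use the first bound in (1) up to $s_0=a+a^2$ and the second beyond it. The left side is then at most
$$G(s)=\begin{cases}\dfrac{(s+u)_+^2}{4u},&s\leqslant s_0,\\[2mm] s+\dfrac{s^2}{2(1-a^2)}-\dfrac{a^2}2,&s\geqslant s_0,\end{cases}$$
where both expressions equal $a/(1-a)$ at $s_0$. Let $H(s)$ be the right side of (2). We show that $G\leqslant H$.

For $s\leqslant0$, the bound $4u\leqslant1$ gives $s+u\leqslant4u(s+1/4)$, and the claim follows.

For $s\geqslant s_0$, put
$$P=2s-2s^2-\tfrac14,\qquad X=P+\tfrac12-\tfrac23s^2,\qquad Y=s+\tfrac12s^2.$$
Then $H=\frac{21}{20}Y-uP$. Since $1-a^2\geqslant3/4$, we also have $G\leqslant Y-a^2(\frac12-\frac23s^2)$. It therefore suffices to prove
$$aP\leqslant a^2X+Y/20.\tag{3}$$
Completing squares gives
$$X=2P+\tfrac43\left(s-\tfrac34\right)^2,\qquad Y=2P+\tfrac92\left(s-\tfrac13\right)^2.$$
If $P\leqslant0$, then $aP\leqslant2a^2P\leqslant a^2X$, and (3) holds because $Y\geqslant0$. Otherwise $0<P\leqslant1/4$. The two square terms sum to $\frac{35}6(s-\frac37)^2+\frac5{28}$, which exceeds $P/2$. Hence $XY\geqslant4P^2+2P\cdot P/2=5P^2$, and the AM–GM inequality gives
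$$a^2X+Y/20\geqslant2a\sqrt{XY/20}\geqslant aP.$$

On $[0,s_0]$, the difference $H-G$ is a polynomial of degree at most two that vanishes at $0$. It thus equals $s\,\ell(s)$ for an affine function $\ell$. We have $\ell(0)=\frac{11}{20}-2u>0$, and $\ell(s_0)\geqslant0$ by the preceding case. So $\ell\geqslant0$ on the whole interval. □

### 4.2 Combining the Coordinates

*Proof of Lemma 1.* By Fatou's lemma, the captured volume is lower semicontinuous in $y$, so we may assume that no coordinate of $y$ is an integer. By the symmetries of the lattice, we may further assume that $y=(a_1,\ldots,a_D)$ with $1/2\geqslant a_1\geqslant\cdots\geqslant a_D>0$.

Put $u_i=a_i(1-a_i)$, $\lambda=1/(4u_1)\geqslant1$, and $\psi_i=\lambda\phi_{a_i}$. Then
$$R(\mathbb Z^D,y)=\{x:\psi_1(x_1)+\cdots+\psi_D(x_D)>0\}.$$
Define $b_i\in[a_i,1/2]$ by $b_i(1-b_i)=\lambda u_i$. Multiplying a function by $\lambda$ changes its width from $w(s)$ to $w(s/\lambda)$. Since $\lambda(1-a_i^2)\geqslant1-b_i^2$, it follows from (1) that $\psi_i$ has type $b_i$. In particular, $\psi_1$ has type $1/2$.

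Let $e_j(s)=s_+^j/j!$, and let $\mathcal F$ consist of the finite nonnegative combinations of translates of $e_1,e_2,\ldots$. Define
$$If(s)=\int_{-\infty}^sf,\qquad Tf(s)=2\,If\left(s+\tfrac14\right),\qquad Zf=f+If.$$
These operators commute, and they preserve $\mathcal F$ because $Ie_j=e_{j+1}$. Put $M_i=p_iT+(\frac{21}{20}-p_i)Z$, where $p_i=4\lambda u_i\in(0,1]$. For $f=e_1$, Lemma 2 says exactly that
$$\int_{\mathbb R}f(s+\psi_i(t))\,dt\leqslant M_if(s)\qquad\text{for all }s.\tag{4}$$
Integrating in $s$, translating, and taking nonnegative combinations extends (4) to every $f\in\mathcal F$.

We now integrate the indicator of the captured region. As $\psi_1$ has type $1/2$, the integral over $x_1$ is at most $f_1\big(\sum_{i\geqslant2}\psi_i(x_i)\big)$, where $f_1(s)=2e_1(s+1/4)$. Applying (4) to $x_2,\ldots,x_D$ in turn gives
$$\operatorname{vol}R(\mathbb Z^D,y)\leqslant(M_D\cdots M_2f_1)(0).$$
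Expand this product, using $T^{m-1}f_1(s)=2^me_m(s+m/4)$. The result is a nonnegative combination, of total weight $(21/20)^{D-1}$, of the following numbers for $1\leqslant m\leqslant D$:
$$(Z^{D-m}T^{m-1}f_1)(0)=2^m\sum_{j=0}^{D-m}\binom{D-m}{j}\frac{(m/4)^{m+j}}{(m+j)!}\leqslant\frac{(m/2)^m}{m!}\left(1+\frac{m}{4(m+1)}\right)^{D-m}.\tag{5}$$
The inequality uses $(m+j)!\geqslant m!\,(m+1)^j$. The right side increases with $D$, and at $D=5$ its values for $m=1,\ldots,5$ are
$$\frac{6561}{8192},\qquad\frac{343}{432},\qquad\frac{3249}{4096},\qquad\frac45,\qquad\frac{625}{768}.$$
All five are below $0.814$, and $(21/20)^4<1.216$. The captured volume is therefore at most $0.814\cdot1.216<0.99$. □

### 4.3 From the Lattice to Distributions

*Proof of Theorem 2.* Suppose first that $D\leqslant5$ and $\mu$ has density $f$. Approximate $f$ in $L^1$ by a nonnegative dyadic step function, and shrink its cubes slightly. This gives a function $g$ with $\|f-g\|_1\leqslant10^{-6}$ that is a positive constant on each of finitely many disjoint closed cubes $Q_j$ and is zero elsewhere. Put $m_j=\int_{Q_j}g$. Since $f\leqslant g+(f-g)_+$, we may serve these two densities separately.

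Divide $Q_j$ into $\lceil(0.995\,km_j)^{1/D}\rceil^D$ equal subcubes, and place a center at the midpoint of each. This uses at most $0.996k$ centers for large $k$, and each subcube has $g$-mass at most $1/(0.995k)$.

On $Q_j$, the distance to its finite grid equals the distance to the infinite cubic grid extending it. By Lemma 1, a challenger captures $g$-mass at most $0.99/(0.995k)<0.995/k$ from $Q_j$. Every captured point of $Q_j$ lies within one subcube diameter of the challenger. These diameters tend to zero, while the cubes are at fixed positive distances. Hence, for large $k$, no challenger captures points from two cubes.

Apply Theorem 1 to the density $(f-g)_+$ with $t=0.005/k$. This adds at most $4.911\cdot10^{-6}\cdot200k<0.001k$ centers. In total we have used fewer than $k$ centers, and every challenger captures $\mu$-mass at most $1/k$.

In the second case, choose a finite set $S_0\subseteq S$ with $\mu(S_0)>3911/4911$. The restriction $\nu$ of $\mu$ to the complement of $S_0$ satisfies $4.911\|\nu\|<1$. Let $C$ be given by Theorem 1 for $\nu$ and $t=1/k$. No point of $S_0$ is captured against $C\cup S_0$, so every challenger captures $\mu$-mass at most $1/k$. Finally, $|C\cup S_0|\leqslant4.911\|\nu\|k+|S_0|\leqslant k$ for large $k$. □

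## 5 Discussion

We have reduced a search over all challenger positions to one inequality and five fractions. The same calculation improves two intermediate constants. Equation (5) bounds the captured volume by $0.70$ for $\mathbb Z^3$ and by $0.83$ for $\mathbb Z^4$, where Mandal et al. (2026) obtain $7/8$ and $19/20$. They also find the sharp planar value $9/16$, and prove that all densities in a given dimension share one asymptotic deviation constant. The existence theorem needs neither fact, and we have not reproved them.

The integer lattice cannot go beyond dimension five. For $|z|\leqslant2$, we have $\phi_{1/2}(\frac12+z)=\frac14-\max\{|z|,3|z|-2\}$. In $\mathbb Z^6$, the challenger of Example 1 therefore captures a cross-polytope of volume $729/720$ whose twelve tips, of total volume $6/720$, have been shortened by a factor of three. The remaining volume is $145/144>1$. Mandal et al. ask whether the theorem for densities holds in every dimension. A positive answer to the following question would settle the next case.

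**Open Question 1.** Is there a lattice of covolume one in $\mathbb R^6$ for which the supremum of the captured volumes is below one?

## AI Use Statement

This paper was written by an AI system. None of its proofs relies on a computer calculation.

## References

Mark de Berg and Geert van Wordragen. Improved bounds for discrete Voronoi games. *arXiv preprint arXiv:2602.16518*, 2026.

Moses Charikar, Prasanna Ramakrishnan, and Kangning Wang. An exposition of five candidates suffice for a majority. *arXiv preprint arXiv:2606.14666*, 2026.

Xingyu Chen, Brandon Fain, Liang Lyu, and Kamesh Munagala. Proportionally fair clustering. In *International Conference on Machine Learning*, pp. 1032–1041, 2019.

Otfried Cheong, Sariel Har-Peled, Nathan Linial, and Jiří Matoušek. The one-round Voronoi game. *Discrete & Computational Geometry*, 31(1):125–138, 2004.

Paul Colinot and Alantha Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. *arXiv preprint arXiv:2609.35186*, 2026.

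Ky Fan. A minimax inequality and applications. In *Inequalities III*, pp. 103–113. Academic Press, 1972.

Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Approximately stable committee selection. In *Proceedings of the 52nd Annual ACM SIGACT Symposium on Theory of Computing*, pp. 463–472, 2020.

Debmalya Mandal, Nisarg Shah, and Ziqi Yu. Proportionally fair clustering of distributions. Manuscript, 2026.

Haoyu Song, Thành Nguyen, and Young-San Lin. A few good choices. In *Proceedings of the 2026 Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 4861–4874, 2026.

## Appendix

## A Proof of the Constant-Factor Guarantee

We first analyze one round of sampling and then iterate it. The lottery comes from the following classical result.

**Theorem 3** (Fan, 1972). *Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $F:\mathcal P\times\mathcal P\to\mathbb R$ is lower semicontinuous in its first argument and quasiconcave in its second. Then some $p\in\mathcal P$ satisfies $\sup_qF(p,q)\leqslant\sup_qF(q,q)$.*

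**Lemma 3** (One round). *Let $\nu$ be a finite Borel measure on $\mathbb R^D$, let $0<\theta<1$, and let $n$ be a positive integer. There are a set $C$ of at most $n$ centers and a Borel set $U$ such that*
$$\nu(U)\leqslant(1-\theta)^n\|\nu\|,\qquad\nu(R(C,y)\setminus U)\leqslant\theta\|\nu\|\quad\text{for all }y.$$

*Proof.* Let $\mathcal P$ be the set of Borel probability measures on the one-point compactification $\mathbb R^D\cup\{\infty\}$. It is convex, and it is compact and metrizable in the topology of weak convergence. Set $|x-\infty|=\infty$ for $x\in\mathbb R^D$.

For $p\in\mathcal P$, let $r_p(x)$ be the least $r\in[0,\infty]$ with $p\{z:|x-z|\leqslant r\}\geqslant\theta$. The function $r_p$ is either 1-Lipschitz or identically infinite, and
$$p\{z:|x-z|<r_p(x)\}\leqslant\theta\leqslant p\{z:|x-z|\leqslant r_p(x)\}.\tag{6}$$
Define
$$F(p,q)=(\nu\otimes q)\{(x,y):|x-y|<r_p(x)\}.$$
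This function is affine in $q$, and $F(q,q)\leqslant\theta\|\nu\|$ by (6).

For $y=\infty$, the condition $|x-y|<r_p(x)$ never holds. For finite $y$, it says that the closed ball of radius $|x-y|$ about $x$ has $p$-mass below $\theta$. This is an open condition on $p$ by the Portmanteau theorem, so Fatou's lemma makes $F$ lower semicontinuous in $p$. Applying Theorem 3 and then taking $q$ to be a point mass, we obtain $p$ with
$$\nu\{x:|x-y|<r_p(x)\}\leqslant\theta\|\nu\|\qquad\text{for all }y\in\mathbb R^D.\tag{7}$$

Draw $n$ independent points from $p$, let $C$ consist of the finite ones, and put $U=\{x:d(x,C)>r_p(x)\}$. By (6), each $x$ belongs to $U$ with probability at most $(1-\theta)^n$. Some outcome therefore has $\nu(U)\leqslant(1-\theta)^n\|\nu\|$. Every $x\in R(C,y)\setminus U$ satisfies $|x-y|<d(x,C)\leqslant r_p(x)$, so (7) gives the second bound. □

*Proof of Theorem 1.* Put $\rho=2/7$, $\tau=2\ln3.5$, and $A=\tau/(1-\rho)^2=3.92\ln3.5$. Then $\tau>2$ and $e^{-\tau}=\rho^2$. Also $A<4.911$, because $\ln3.5<1.2528$.

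Let $c=\|\nu\|/t$. We show that at most $Ac$ centers suffice, by induction on the least integer $j\geqslant0$ with $\rho^jc\leqslant1$. If $c\leqslant1$, the empty set works.

Otherwise, put $\theta=(1-\rho)/c$ and $n=\lfloor\tau/\theta\rfloor$, so that $n\leqslant(1-\rho)Ac$. Comparing power series gives $-\ln(1-\theta)\geqslant\theta/(1-\theta/2)$, while $\tau>2$ gives $n\theta\geqslant\tau-\theta\geqslant\tau(1-\theta/2)$. Hence $(1-\theta)^n\leqslant e^{-\tau}=\rho^2$.

Lemma 3 now provides at most $(1-\rho)Ac$ centers and a set $U$ with $\nu(U)\leqslant\rho^2\|\nu\|$. Outside $U$, every challenger captures mass at most $\theta\|\nu\|=(1-\rho)t$. Since $\nu(U)/(\rho t)\leqslant\rho c$, the induction hypothesis provides at most $\rho Ac$ further centers that limit the mass captured inside $U$ to $\rho t$. The union has at most $Ac$ centers and limits the total captured mass to $t$. □
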